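# Kronecker Sequences as Nearly Saturated Designs for Polynomial and Spectral Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how many points of a Kronecker sequence are needed for a stable fit of a regression model with $N$ terms in a fixed dimension $d$. The sequence is carried to the design region by a fixed piecewise smooth map. The models include dilated trigonometric models, hierarchical polynomial models on the cube with degrees $O(N^{1/d})$, total degree polynomials on the sphere, ball and simplex, and the first $N$ Laplace eigenfunctions of a closed manifold. Suppose that the generator is badly approximable. Then, for every $\varepsilon>0$ and all large $N$, any $n\ge(1+\varepsilon)N$ consecutive points give an equally weighted information matrix whose eigenvalues lie between two positive constants independent of $n$ and $N$. The corresponding inequalities hold in every $L_p$, $1\le p\le\infty$. For any other generator, no fixed multiple of $N$ suffices for all large $N$. We thus obtain explicit designs of open type whose size is arbitrarily close to the lower bound $n=N$. The constants depend on $\varepsilon$ and are not computed.

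## 1 Introduction

Our purpose is to find out how few points of a Kronecker sequence $(\{i\theta\})_{i\ge1}$ suffice to fit a regression model with $N$ terms, and which generators $\theta\in\mathbb R^d$ attain this minimum. Rafajłowicz and Schwabe [22] proposed these sequences as designs of open type: a run can be added without moving the earlier ones, and the model need not be fixed in advance. Their asymptotic theory concerns $N/n\to0$. For finite $n$ they judged a generator by the trace of the inverse information matrix, and searched numerically for generators which remain good when $n$ and $N$ vary.

We prove a dichotomy for the models listed in the abstract, with $d$ fixed and the sequence suitably mapped to the design region. If $\theta$ is badly approximable, then $(1+\varepsilon)N$ points suffice for every $\varepsilon>0$ and all large $N$ (Theorem 1). Otherwise the trace criterion is unbounded along $n=\lceil LN\rceil$ for every constant $L$ (Theorem 2). For example, the single sequence
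$$
x_i=\Big(\sin^2\big(\tfrac\pi2\{i\,2^{l/(d+1)}\}\big)\Big)_{l=1}^d,\qquad i=1,2,\dots,
$$
gives a stable fit of the polynomials of total degree at most $K$ on $[0,1]^d$ from $(1+\varepsilon)\binom{K+d}{d}$ points, for all large $K$. A product grid needs asymptotically $d!/(1+\varepsilon)$ times as many points.

Designs with $(1+\varepsilon)N$ points are known to exist. Marzo and Ortega-Cerdà [16] obtained them on the sphere from Fekete points, and Ortega-Cerdà and Pridhnani [20] treated a class of manifolds. In $L_2$ they can be computed for general models by sparsification (see [3], [2], [6]). These designs come from an optimization or a selection procedure tailored to the model. Explicit saturated designs of closed type are available in special cases, such as lattices for certain Fourier models [23] and the Padua points in the square [5]. Huang [10] studies the local structure of polynomial spaces on convex bodies, and shows for some bodies that uniform stability with $N+o(N)$ points is impossible.

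The guarantees for sequences are weaker. The standard result for independent random points requires $n$ of order $N\log N$ [7], and discrepancy estimates for polynomial models require at least order $N^2$ [18]. The nested constructions of [26] use quadrature weights and a sufficiently fine mesh. Dick et al. [9] proved that a Kronecker sequence is quasi-uniform exactly when its generator is badly approximable. Mesh norm arguments of this kind give stability only with a sufficiently large oversampling factor. For $d\ge2$ we know of no earlier explicit sequence which achieves every factor $1+\varepsilon$ for total degree polynomials on the sphere, the ball or the simplex.

The closest earlier result is the theorem of Matei and Meyer [17]. It states that a simple quasicrystal is a set of stable sampling for every compact spectrum whose measure is less than its density (see also [19], [1]). We show that the Kronecker design, once magnified, contains the part of such a quasicrystal lying in an orthant. We then prove that this part alone determines a band-limited function. This step allows us to pass across the boundary of the design region and the seams of the map without adding points. We also use Dani's correspondence [8], Beurling's method of weak limits [4] and Peetre's maximal function [21].

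## 2 Statement of the problem

Let $X$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$ and with distance $\varrho$. Let $G$ be a finite group of isometries of $X$. We scale the metric so that the volume of $X$ equals $|G|$. The design region is $X/G$, and response and model functions are $G$-invariant. The group serves to include regions with a boundary: the cube is a quotient of a torus, and the ball and the simplex are quotients of a sphere. We write $\mu$ for the normalized volume and $\|\cdot\|_p$ for the norm of $L_p(\mu)$.

A bounded response function $f_0$ is observed as
$$
Y_i=f_0(x_i)+\zeta_i,\qquad i=1,\dots,n,
$$
where the errors are uncorrelated, with mean zero and variance $\sigma^2$. The settings are obtained from a *design map* $T:[0,1]^d\to X$ of the following kind.

**(DM)** The cube is divided into closed axis-parallel boxes $Q_1,\dots,Q_B$ with nonempty disjoint interiors. For each $a$, $T_a$ is a smooth diffeomorphism from a neighbourhood of $Q_a$ onto an open subset of $X$, and it preserves volume on $Q_a$. The sets $gT_a(Q_a)$, $g\in G$, $1\le a\le B$, cover $X$. We put $T(u)=T_a(u)$, where $a$ is the least index with $u\in Q_a$.

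The design is
$$
u_i=\{\omega+i\theta\},\qquad x_i=T(u_i),\qquad i=1,2,\dots, \tag{1}
$$
with fractional parts taken componentwise. The starting point $\omega\in\mathbb R^d$ is arbitrary, so any block of consecutive points is again of the form (1).

A *model* is a space $V$ of continuous functions on $X$ of finite dimension $N$. For a $\mu$-orthonormal basis $v=(v_1,\dots,v_N)^T$ of $V$, the information matrix and the criterion of [22] are
$$
M_n=\frac1n\sum_{i=1}^n \overline{v(x_i)}\,v(x_i)^T,\qquad q(\theta,n,V)=\frac1N\operatorname{tr}M_n^{-1}-1.
$$
We set $q=\infty$ if $M_n$ is singular. Let $\|f\|_{p,n}=(n^{-1}\sum_{i\le n}|f(x_i)|^p)^{1/p}$, with the maximum for $p=\infty$. We seek the inequalities
$$
c\|f\|_p\le\|f\|_{p,n}\le C\|f\|_p\qquad (f\in V,\ 1\le p\le\infty) \tag{2}
$$
with $c,C>0$ independent of $n$ and $V$. For $p=2$ they state that the eigenvalues of $M_n$ lie in $[c^2,C^2]$, and so $q\le c^{-2}-1$. No design with $n<N$ satisfies (2).

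Put $e(t)=e^{2\pi\sqrt{-1}\,t}$ and $\hat F(\xi)=\int F(y)e(-\xi\cdot y)\,dy$. The *spectrum* of a function of polynomial growth on $\mathbb R^d$ is the support of $\hat F$. With a model of dimension $N$ we associate the scale and the weight
$$
h=N^{-1/d},\qquad w(x,z)=\big(1+\varrho(x,z)/h\big)^{-d-1}.
$$
We consider families $\mathcal V$ of models which are *locally band-limited* in the following sense.

**(LB)** Let $V_j\in\mathcal V$ have dimensions $N_j\to\infty$, with scales $h_j$ and weights $w_j$. Let $z_j\to z$ in $X$, and let $f_j\in V_j$ satisfy $|f_j(x)|\le 1/w_j(z_j,x)$ for all $x\in X$. Take local coordinates in which the volume has density one at $z$. Then a subsequence of the functions $y\mapsto f_j(z_j+h_jy)$ converges locally uniformly on $\mathbb R^d$, and the limit has a compact spectrum of Lebesgue measure at most one.

The choice of coordinates is immaterial, since a change of them alters the limit by a linear map of determinant $\pm1$. Condition (LB) restricts only the measure of the spectrum and leaves its shape free.

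Let $\langle\theta\rangle$ be the distance from $\theta$ to $\mathbb Z^d$ in the maximum norm. The vector $\theta$ is *badly approximable* if
$$
\kappa(\theta)=\inf_{r\in\mathbb N}r^{1/d}\langle r\theta\rangle>0.
$$
This holds whenever $1,\theta_1,\dots,\theta_d$ is a basis of a real number field over $\mathbb Q$, for instance for $\theta_l=2^{l/(d+1)}$ (see [25], [9]).

The paper proceeds as follows. Section 3 describes the design at the scale $h$ and proves the uniqueness property. Section 4 contains the general results, and Section 5 verifies (DM) and (LB) for particular models. Section 6 treats the choice of the generator.

## 3 The local structure of the design and a uniqueness property

Let $\mathcal L$ be the space of lattices of covolume one in $\mathbb R^d\times\mathbb R$, and let $\Gamma^*$ denote the dual of $\Gamma$. We call $\Gamma$ *irrational* if neither $\Gamma$ nor $\Gamma^*$ contains a nonzero vector with last coordinate zero. The first $n$ points of the design are encoded by
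$$
\Gamma(\theta,n)=\big\{\big(n^{1/d}(i\theta-m),\,i/n\big):i\in\mathbb Z,\ m\in\mathbb Z^d\big\}\in\mathcal L.
$$

**Lemma 1** *If $\theta$ is badly approximable, then the lattices $\Gamma(\theta,n)$, for real $n\ge1$, lie in a compact subset of $\mathcal L$. All their limit points as $n\to\infty$ are irrational.*

**Proof.** A nonzero vector $(y,t)\in\Gamma(\theta,n)$ satisfies $|y|_\infty\ge1$ if $t=0$, and $|y|_\infty^d|t|\ge\kappa(\theta)^d$ otherwise. By Mahler's criterion the lattices lie in a compact set $\mathcal C$.

Put $D_s(y,t)=(s^{1/d}y,t/s)$, so that $D_s\Gamma(\theta,n)=\Gamma(\theta,sn)$. A limit point $\Gamma$ satisfies $D_s\Gamma\in\mathcal C$ for every $s>0$. Hence the nonzero vectors of $D_s\Gamma$, and those of its dual $D_{1/s}\Gamma^*$, are bounded away from zero uniformly in $s$. A nonzero vector $(y,0)$ in $\Gamma$ or in $\Gamma^*$ would contradict this as $s\to0$ or $s\to\infty$, respectively. •

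For $b\in\mathbb R^{d+1}$ define the simple quasicrystal
$$
Z(\Gamma,b)=\{y:(y,t)\in\Gamma+b\text{ for some }t\in(0,1)\}.
$$
The next lemma is the uniqueness part of the theorem of Matei and Meyer [17]. We give their duality argument in the form needed here. It rests on the following theorem of Kahane and Beurling [11], [4]. Suppose that $S\subset\mathbb R$ is uniformly discrete, and that its upper density $\limsup_{L\to\infty}\sup_a\#(S\cap[a,a+L])/L$ is less than the length of an interval $I$. Then every sequence in $\ell_2(S)$ equals $\hat\phi|_S$ for some $\phi\in L_2(I)$.

**Lemma 2** *Let $\Gamma\in\mathcal L$ be irrational. Let $F$ be a continuous function of polynomial growth whose spectrum is compact and has measure less than one. If $F$ vanishes on $Z(\Gamma,b)$, then $F\equiv0$.*

**Proof.** Multiply $F$ by a nonzero Schwartz function with spectrum in a small ball. Both factors are analytic, so it is enough to show that the product vanishes. We may thus assume that $\hat F$ is smooth and supported in a compact set $\Omega$ with $|\Omega|<1$. For $\xi\in\Omega$ and $\phi\in C_c^\infty(0,1)$, Poisson's formula gives
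$$
0=\sum_{(y,t)\in\Gamma+b}F(y)e(-\xi\cdot y)\phi(t)=\sum_{(\eta,\tau)\in\Gamma^*}e\big(b\cdot(\eta,\tau)\big)\hat F(\xi+\eta)\hat\phi(\tau). \tag{3}
$$
Only the values $\tau$ in
$$
S=\{\tau:(\eta,\tau)\in\Gamma^*\text{ for some }\eta\in\Omega-\xi\}
$$
contribute, and $0\in S$. The set $(\Omega-\Omega)\times[-1,1]$ contains finitely many nonzero vectors of $\Gamma^*$, and none of them has $\tau=0$. So $S$ is uniformly discrete.

Choose a continuous, compactly supported $\psi\ge1_{\Omega-\xi}$ with $\int\psi<1$. Choose also a continuous $\beta\ge0$ supported in $[-1,1]$ with $\int\beta=1$. The function
$$
\Psi(y,s)=\sum_{(\eta,\tau)\in\Gamma^*}\psi(\eta-y)\beta(\tau-s)
$$
is continuous on the torus $\mathbb R^{d+1}/\Gamma^*$ and has mean $\int\psi$. The characters of this torus are indexed by $\Gamma$, and no nontrivial one is constant on the line $y=0$. Weyl's theorem therefore gives, uniformly in $a$,
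$$
\#(S\cap[a,a+L])\le\int_{a-1}^{a+L+1}\Psi(0,s)\,ds=\Big(\int\psi+o(1)\Big)L.
$$

The interpolation theorem now yields $\phi$, supported in a compact subinterval of $(0,1)$, with $\hat\phi(0)=1$ and $\hat\phi=0$ on $S\setminus\{0\}$. Convolution with a narrow smooth probability density makes $\phi$ smooth and preserves these properties. Since the origin is the only vector of $\Gamma^*$ with $\tau=0$, equation (3) reduces to $\hat F(\xi)=0$. •

We shall use a standard compactness property. Suppose that functions $F_j$ have spectra in a fixed compact set and obey a common polynomial bound. Then $F_j=k*F_j$ for a fixed Schwartz function $k$. Hence a subsequence converges locally uniformly and in the sense of tempered distributions.

**Lemma 3** *Let $\Gamma$ and $F$ be as in Lemma 2, and let $\mathcal O$ be an open orthant of $\mathbb R^d$. If $F$ vanishes on $Z(\Gamma,b)\cap\mathcal O$, then $F\equiv0$.*

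**Proof.** We show that $F$ decays exponentially along certain rays. Let $\Omega$ be its spectrum, and choose $\delta>0$ such that $\Omega'=\Omega+[-\delta,\delta]^d$ has measure less than one. Fix $y_0\in\mathbb R^d$, and let $\mathbf v\in\mathcal O$ have coordinates $\pm1$. For large real $s$, the cube with centre $y_0+s\mathbf v$ and half-side $s/2$ lies in $\mathcal O$. Put $m=\lfloor\pi\delta s/4\rfloor$ and
$$
H_s(y)=F(y_0+s\mathbf v+y)\prod_{l=1}^d\left(\frac{\sin(2\pi\delta y_l/m)}{2\pi\delta y_l/m}\right)^m.
$$
The spectrum of $H_s$ lies in $\Omega'$.

For $|y|_\infty\ge s/4$ the product has modulus at most $(s/(8|y|_\infty))^m$. In the same range the first factor has modulus at most $C_0|y|_\infty^A$, where $C_0$ and $A\ge0$ do not depend on $s$. Thus, for large $s$, $H_s$ tends to zero at infinity and
$$
|H_s(y)|\le C_0s^A2^{-m}\qquad(|y|_\infty\ge s/4). \tag{4}
$$

We claim that, for all large $s$, this bound holds for every $y$. Otherwise there is a sequence $s\to\infty$ along which $|H_s|$ has a positive maximum at a point $y_s$ with $|y_s|_\infty<s/4$. The functions $H_s(y_s+\cdot)/H_s(y_s)$ are bounded by one and equal one at the origin. They vanish on
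$$
Z(\Gamma,b_s)\cap\{|y|_\infty\le s/4\},\qquad b_s=b-(y_0+s\mathbf v+y_s,0).
$$
Along a subsequence they converge locally uniformly to a function $H$, and $b_s\to b'$ modulo $\Gamma$. Since the interval $(0,1)$ is open, every point of $Z(\Gamma,b')$ is a limit of points of $Z(\Gamma,b_s)$. So $H$ vanishes on $Z(\Gamma,b')$, has spectrum in $\Omega'$ and satisfies $H(0)=1$. This contradicts Lemma 2 and proves the claim.

Taking $y=0$, we see that $\Phi(s)=F(y_0+s\mathbf v)$ decays exponentially as $s\to+\infty$. The function $\Phi$ is entire of exponential type and has polynomial growth on $\mathbb R$. Unless such a function vanishes identically, it satisfies
$$
\int_{\mathbb R}\frac{\big|\log|\Phi(s)|\big|}{1+s^2}\,ds<\infty
$$
(see [13], Chapter III). Exponential decay makes the integral diverge. Hence $\Phi\equiv0$ and $F(y_0)=0$. •

## 4 Stability of nearly saturated designs – general results

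Throughout this section (DM) and (LB) are assumed. We use the elementary inequalities
$$
w(x,z)\,w(z,x')\le w(x,x'),\qquad \int_Xw(x,z)\,dz\le C_1/N.
$$
If $z$ maximizes $|f(\cdot)|\,w(x,\cdot)$, the first inequality gives
$$
|f(x)|\le|f(z)|\,w(x,z),\qquad |f(x')|\le|f(z)|/w(z,x')\quad(x'\in X). \tag{5}
$$

**Lemma 4**

**a)** *For every $\beta>0$ there are $r\in(0,1]$ and $N_1$ with the following property. If $V\in\mathcal V$, $N\ge N_1$, $z\in X$ and $f\in V$ satisfies $|f|\le1/w(z,\cdot)$, then $|f(x)-f(z)|\le\beta$ whenever $\varrho(x,z)\le rh$.*

**b)** *There is a constant $C_2$ such that, for all $V\in\mathcal V$ of large dimension, all $f\in V$, $x\in X$ and $1\le p<\infty$,*
$$
|f(x)|^p\le C_2^p\,N\int_X|f(x')|^p\,w(x,x')\,dx'.
$$

**Proof.** Counterexamples to a) with $r=1/j$ and $N\ge j$ would contradict the locally uniform convergence in (LB) to a continuous function.

For b), take $z$ as in (5), assuming $f\ne0$, and apply a) to $f/f(z)$ with $\beta=1/2$. On the ball of radius $rh$ about $z$ we obtain $|f(x')|\,w(x,x')\ge2^{-d-2}|f(x)|$. The volume of this ball is at least a constant times $1/N$. It remains to integrate the $p$th power and use $w^p\le w$. •

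We first treat one sample size at a time, under a condition on the lattice only.

**Proposition 1** *Let $\mathcal K\subset\mathcal L$ be a compact set of irrational lattices and let $0<\varepsilon\le1$. There are an open set $\mathcal U\supset\mathcal K$ and positive constants $c,C,N_0$ such that (2) holds for all $\theta$, $\omega$ and $V\in\mathcal V$ with*
$$
N\ge N_0,\qquad(1+\varepsilon)N\le n\le4N,\qquad\Gamma(\theta,n)\in\mathcal U.
$$

**Proof.** We show first that, for suitable $\mathcal U$, $N_0$ and $C_3$,
$$
|f(x)|\le C_3\max_{i\le n,\ g\in G}|f(x_i)|\,w(x,gx_i)\qquad(f\in V,\ x\in X). \tag{6}
$$
Suppose that this is false. For each $j$ take a counterexample with $C_3=N_0=j$ and with $\mathcal U$ the $1/j$-neighbourhood of $\mathcal K$. Denote its data by $V_j$, $f_j$, $n_j$, $\theta^{(j)}$, $\omega^{(j)}$. Passing to a subsequence, we have
$$
\Gamma_j=\Gamma(\theta^{(j)},n_j)\to\Gamma\in\mathcal K,\qquad n_j/N_j\to L\in[1+\varepsilon,4].
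$$
Choose $z_j$ as in (5) for the point at which (6) fails, and normalize so that $f_j(z_j)=1$. Then
$$
|f_j|\le\frac1{w_j(z_j,\cdot)},\qquad |f_j(x_i)|\le\frac1{j\,w_j(z_j,gx_i)}\quad(i\le n_j,\ g\in G). \tag{7}
$$
Here $x_i$ denotes the points of the $j$th design.

After further passages to subsequences, $z_j=gT_a(u^{(j)})$ with fixed $g$ and $a$, and with a convergent sequence $u^{(j)}\in Q_a$. We may also assume that there are a fixed open orthant $\mathcal O$ and a number $\ell>0$ such that
$$
u^{(j)}+\{y\in\mathcal O:|y|_\infty<\ell\}\subset\operatorname{int}Q_a. \tag{8}
$$
Indeed, in each coordinate one takes the direction towards the farther face of $Q_a$.

Apply (LB) in the chart $gT_a$. Along a subsequence, the functions
$$
F_j(y)=f_j\big(gT_a(u^{(j)}+n_j^{-1/d}y)\big)
$$
converge locally uniformly to a function $F$ of polynomial growth with $F(0)=1$. Since $n_j^{-1/d}/h_j\to L^{-1/d}$, the spectrum of $F$ is compact and has measure at most $1/L<1$.

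Put $b_j=(n_j^{1/d}(\omega^{(j)}-u^{(j)}),0)$. As $\Gamma_j$ converges, $b_j$ has bounded representatives modulo $\Gamma_j$, and we may assume that they converge to some $b$. Let $(y,t)\in\Gamma+b$ with $y\in\mathcal O$ and $0<t<1$. There are points $(y_j,t_j)\in\Gamma_j+b_j$ converging to $(y,t)$. For large $j$ we have $t_j=i/n_j$ with $1\le i<n_j$, and
$$
u^{(j)}+n_j^{-1/d}y_j\equiv\omega^{(j)}+i\theta^{(j)}\pmod{\mathbb Z^d}.
$$
By (8) the left side lies in the interior of $Q_a$, so it equals $u_i$. Thus $F_j(y_j)=f_j(gx_i)=f_j(x_i)$. Since $\varrho(z_j,gx_i)=O(h_j)$, (7) gives $F_j(y_j)\to0$.

Hence $F$ vanishes on $Z(\Gamma,b)\cap\mathcal O$. By Lemma 3, $F\equiv0$, which contradicts $F(0)=1$. This proves (6).

Inequality (6) contains the lower bound in (2) for $p=\infty$. For finite $p$, raise it to the power $p$, replace the maximum by a sum, use $w^p\le w$ and integrate. This gives
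$$
\|f\|_p^p\le C_3^pC_1N^{-1}\sum_{i\le n}|f(x_i)|^p\le4C_1C_3^p\|f\|_{p,n}^p.
$$

For the upper bound, shrink $\mathcal U$ so that it is relatively compact. The translates of its lattices then have boundedly many points in each unit cube. The points $(n^{1/d}u_i,i/n)$ are distinct and lie in such a translate. Therefore a ball of radius $sh$, $s\ge1$, contains $O(s^d)$ of the $u_i$, $i\le n$. The same is true of the $x_i$, because $T_a^{-1}$ is Lipschitz on $T_a(Q_a)$. Summing over dyadic shells, we find that $\sum_{i\le n}w(x_i,x')$ is bounded uniformly in $x'$. Now sum Lemma 4 b) over $x=x_i$. The upper bound for $p=\infty$ is trivial. •

**Theorem 1** *Assume (DM) and (LB), and let $\theta$ be badly approximable. For every $\varepsilon>0$ there are positive constants $c,C,N_0$ such that the design (1) satisfies (2) for every $V\in\mathcal V$ of dimension $N\ge N_0$, every $n\ge(1+\varepsilon)N$ and every $\omega$.*

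**Proof.** We may assume $\varepsilon\le1$. Let $\mathcal K$ be the set of limit points in Lemma 1, and let $\mathcal U$ be given by Proposition 1. Then $\Gamma(\theta,n)\in\mathcal U$ for all large $n$, and the assertion follows for $n\le4N$.

For general $n$, divide $1,\dots,n$ into consecutive blocks with lengths in $[n_0,2n_0)$, where $n_0=\lceil(1+\varepsilon)N\rceil\le2N$. Each block is a design of the form (1). The norm $\|f\|_{p,n}$ lies between the smallest and the largest of the corresponding norms of the blocks. •

**Corollary 1** *Under the assumptions of Theorem 1, for $N\ge N_0$ and $n\ge(1+\varepsilon)N$, the ordinary least squares estimator $\hat f_n\in V$ satisfies*
$$
E\|\hat f_n-f_0\|_2^2\le C'\Big(\frac{\sigma^2N}n+\inf_{f\in V}\sup_X|f_0-f|^2\Big),\qquad\max_x\operatorname{Var}\hat f_n(x)\le C'\frac{\sigma^2N}n,
$$
*where $C'$ does not depend on $n$, $V$, $f_0$ or $\sigma$.*

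**Proof.** The function $E\hat f_n$ is the projection of $f_0$ onto $V$ in the seminorm $\|\cdot\|_{2,n}$. So for each $f\in V$,
$$
\|E\hat f_n-f\|_2\le c^{-1}\|f_0-f\|_{2,n}\le c^{-1}\sup_X|f_0-f|.
$$
Moreover, $\operatorname{Var}\hat f_n(x)\le\sigma^2c^{-2}n^{-1}\sum_k|v_k(x)|^2$. The last sum is $O(N)$ by Lemma 4 b). •

**Remark 1**

**a)** For any nonsingular design, the average of the prediction variance over its points is $\sigma^2N/n$. Corollary 1 therefore bounds the G-efficiency away from zero.

**b)** No matrix has to be inverted. Fit the current residuals by the quasi least squares rule of [22], which replaces $M_n^{-1}$ by the identity, and add $C^{-2}$ times this fit to the current estimate. Each step multiplies the error in the coefficients by $I-C^{-2}M_n$. The iteration thus converges to $\hat f_n$ with ratio at most $1-c^2/C^2$.

**c)** The constants depend on $\varepsilon$, $\theta$, $T$ and $\mathcal V$. They come from a compactness argument, which gives no numerical values.

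## 5 Experimental designs for particular models

### 5.1 Trigonometric models with an arbitrary shape of the frequency set

Let $X=\mathbb R^d/\mathbb Z^d$, with $G$ trivial. Let $\Omega\subset\mathbb R^d$ be compact and Jordan measurable, with $|\Omega|>0$. We take for $V_K$ the span of the functions $e(k\cdot x)$, $k\in K\Omega\cap\mathbb Z^d$.

**Experimental design.** We use $x_i=u_i$. Condition (DM) holds after division of the cube into $2^d$ equal boxes.

Here $N\sim K^d|\Omega|$. The rescaled functions in (LB) have spectra in $hK\Omega$ and are bounded by $(1+|y|)^{d+1}$. By the compactness property of Section 3, a subsequence converges. Its limit has spectrum in $|\Omega|^{-1/d}\Omega$, a set of measure one.

**Corollary 2** *For badly approximable $\theta$, the conclusion of Theorem 1 holds for the sequence $(u_i)$ and the models $V_K$, for each such $\Omega$.*

**Remark 2** Lattice designs of closed type do not have this property, even when they are chosen for the model. Let $\Omega$ be the unit ball and let the design be a coset of a subgroup of order $n$. The annihilator of the subgroup has index $n$ in $\mathbb Z^d$. If $M_n$ is nonsingular, no two frequencies differ by an element of the annihilator. The balls of radius $K-\sqrt d$ about its points are then disjoint. Hence $n\ge(1-o(1))N/\Delta_d$, where $\Delta_d$ is the largest density of a lattice packing of balls. This density is less than one for $d\ge2$ and decays exponentially with $d$.

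### 5.2 Hierarchical polynomial models on the cube

A set $\Lambda\subset\mathbb N_0^d$ is *hierarchical* if $k\in\Lambda$ and $0\le k'\le k$, componentwise, imply $k'\in\Lambda$. Fix $R\ge1$. Let $\mathcal V_R$ consist of the spaces $\operatorname{span}\{x^k:k\in\Lambda\}$ on $[0,1]^d$, where $\Lambda$ is hierarchical, $N=\#\Lambda$ and $\Lambda\subset[0,RN^{1/d}]^d$. The choice $R=d$ already includes all total degree models and all tensor product models with equal degrees.

**Experimental design.** We take, componentwise,
$$
x_i=\sin^2(\pi u_i/2). \tag{9}
$$

To put this in the setting of Section 2, let $X=\mathbb R^d/(2\mathbb Z)^d$, let $G$ be the group of sign changes, and let $T$ be the inclusion of the cube. The substitution $x=\sin^2(\pi u/2)$ turns the model into the span of the products $\prod_l\cos(\pi k_lu_l)$, $k\in\Lambda$. The measure $\mu$ corresponds to the product arcsine distribution.

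We verify (LB). The rescaled functions have spectra in the sets
$$
S=\{\tfrac h2(\pm k_1,\dots,\pm k_d):k\in\Lambda\}\subset[-R/2,R/2]^d.
$$
Along a subsequence the functions converge locally uniformly, and the sets $S$ converge in the Hausdorff metric to a compact set $\Omega$. The spectrum of the limit lies in $\Omega$.

The set $U=\bigcup_{k\in\Lambda}\prod_l[0,h(k_l+1)]$ has volume $h^dN=1$. It lies in $[0,R+1]^d$ and is downward closed in the positive orthant. Enlarging it in one coordinate at a time gives
$$
\big|U+[0,2\delta]^d\big|\le1+2d\delta(R+1+2\delta)^{d-1}.
$$
The part of $S+[-\delta,\delta]^d$ in the positive orthant is contained in $\frac12(U+[0,2\delta]^d)$. By symmetry, the same bound therefore holds for $|S+[-\delta,\delta]^d|$, and hence for $|\Omega|$. Letting $\delta\to0$ gives $|\Omega|\le1$.

**Corollary 3** *Let $\theta$ be badly approximable, $\varepsilon>0$ and $R\ge1$. The design (9) satisfies (2), for the product arcsine measure, simultaneously for all models in $\mathcal V_R$ with $N_0\le N\le n/(1+\varepsilon)$. The constants $c,C,N_0$ depend only on $\theta$, $\varepsilon$ and $R$. In the orthonormal Legendre basis, the smallest eigenvalue of the information matrix is at least $c^2(2/\pi)^d$.*

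The last assertion holds because the product arcsine density is at least $(2/\pi)^d$. Thus the Legendre criterion used for the tables of [22] stays bounded for the design (9) down to $n=(1+\varepsilon)N$. Since the bounds are simultaneous, they also apply to a model selected from this family after the data have been seen.

**Remark 3** For $d\ge2$ some restriction on the degrees is necessary. By Dirichlet's theorem there are integers $|k|,|k'|\le K$, not both zero, such that $k\theta_1-k'\theta_2$ is within $K^{-2}$ of an integer. Take $\omega=0$ and $f=\cos(2\pi ku_1)-\cos(2\pi k'u_2)$, where $u_1,u_2$ now denote coordinates. This function belongs to the additive model of degree $2K$, for which $N=2dK+1$. It satisfies $\|f\|_2\ge1$ and $\|f\|_{\infty,n}\le2\pi n/K^2$. For this model every generator needs at least order $N^2$ points.

### 5.3 Eigenfunction models on a manifold

Let $E_\lambda$ be the span of all eigenfunctions of $-\Delta$ on $X$, invariant or not, with eigenvalue at most $\lambda^2$. Let $b_d$ be the volume of the Euclidean unit ball. Weyl's law states that $\dim E_\lambda\sim|G|\,b_d(\lambda/2\pi)^d$.

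**Lemma 5** *Suppose that each $V\in\mathcal V$ lies in a space $E_\lambda$ with $\dim E_\lambda\le(1+o(1))|G|N$ as $N\to\infty$. Then (LB) holds.*

**Proof.** By Weyl's law, $\limsup\lambda h\le\lambda_0=2\pi b_d^{-1/d}$. Fix $\delta>0$. Choose $\psi\in C_c^\infty(\mathbb R)$ equal to one on $[0,(\lambda_0+\delta)^2]$ and to zero beyond $(\lambda_0+2\delta)^2$. Then $f_j=\psi(-h_j^2\Delta)f_j$ for large $j$.

The operator $\psi(-h^2\Delta)$ is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $\psi(|\xi|^2)$ (see [27], Chapter 14). Its kernel $K_h$ consequently has two properties. First, for every $A$,
$$
|K_h(x,x')|\le C_Ah^{-d}(1+\varrho(x,x')/h)^{-A}.
$$
Second, in normal coordinates at $z$,
$$
h_j^dK_{h_j}(z_j+h_jy,z_j+h_jy')\to k(y-y')
$$
locally uniformly, where $\hat k(\xi)=\psi(4\pi^2|\xi|^2)$.

The functions $F_j(y)=f_j(z_j+h_jy)$ are locally bounded. Choose a subsequence converging weak-star on each ball to a function $F$ of polynomial growth. Consider the formula $f_j(x)=\int K_{h_j}(x,x')f_j(x')\,dx'$ at $x=z_j+h_jy$, with $y$ in a compact set. The first property, with $A=2d+2$, shows that the region $\varrho(z_j,x')>sh_j$ contributes $O(1/s)$, uniformly in $j$. The second property handles the remaining region. It follows that $F_j\to k*F$ locally uniformly, and so $F=k*F$.

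The spectrum of $F$ thus lies in the ball of radius $(\lambda_0+2\delta)/2\pi$. The same subsequence serves for every $\delta>0$, and the ball of radius $\lambda_0/2\pi$ has volume one. •

**Experimental design.** Let $G$ be trivial and take a smooth triangulation of $X$. Divide each simplex into $d+1$ cells according to which barycentric coordinate is largest. The ratios of the other coordinates to the largest one identify each cell smoothly with $[0,1]^d$, and the volume has a smooth positive density there. The successive conditional quantile functions of this density [24] give a parametrization of the cell by $[0,1]^d$ with constant Jacobian.

Cut the unit cube into slabs along the first coordinate, with volumes equal to those of the cells. Map each slab affinely onto $[0,1]^d$ and then onto its cell. These maps are smooth embeddings of closed boxes and extend to neighbourhoods, so (DM) holds.

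**Corollary 4** *For badly approximable $\theta$, the conclusion of Theorem 1 holds for this design and the spans of the first $N$ Laplace eigenfunctions of $X$. The same sequence serves for every smooth metric with the given volume measure, with constants depending on the metric.*

### 5.4 Polynomial models on the sphere, the ball and the simplex

Take $X=S^d\subset\mathbb R^{d+1}$, with coordinates $s_1,\dots,s_{d+1}$ and with the metric rescaled as in Section 2. The spherical polynomials of degree at most $K$ form a space $E_\lambda$ of dimension $\sim2K^d/d!$. We consider three cases.

1. For the sphere itself, $G$ is trivial.
2. For the ball, $x=(s_1,\dots,s_d)$, and $G$ changes the sign of $s_{d+1}$. Polynomials of degree $K$ in $x$ become spherical polynomials of degree at most $K$. The density of $\mu$ is proportional to $(1-|x|^2)^{-1/2}$.
3. For the simplex, $x=(s_1^2,\dots,s_d^2)$, and $G$ consists of all $2^{d+1}$ sign changes. Polynomials of degree $K$ in $x$ become spherical polynomials of degree at most $2K$. The measure $\mu$ is the Dirichlet distribution with all parameters $1/2$.

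In the last two cases $N\sim K^d/d!$. In all three cases $\dim E_\lambda\sim|G|N$, and Lemma 5 applies.

**Experimental design.** Let $\Phi:[0,1]^d\to[0,1]^d$ be the conditional quantile map of the density proportional to $(1+|y|^2)^{-(d+1)/2}$. Then
$$
u\longmapsto\frac{(\Phi(u),1)}{\sqrt{1+|\Phi(u)|^2}}
$$
parametrizes a cell of $S^d$ with constant Jacobian. Its images under coordinate permutations and sign changes tile the sphere, the upper hemisphere and the positive orthant of the sphere. They do so with $B=2^{d+1}(d+1)$, $2^d(d+1)$ and $d+1$ cells, respectively. Mapping $B$ equal slabs of the cube onto these cells gives an explicit map satisfying (DM).

**Corollary 5** *For badly approximable $\theta$, the conclusion of Theorem 1 holds for these designs and the polynomials of total degree at most $K$ on the sphere, the ball and the simplex, in every dimension $d$.*

## 6 Selecting generators of experimental designs

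### 6.1 Which generators serve for all sample sizes?

We say that $\mathcal V$ has *no large gaps* if, for some $R_0$ and all large $m$, the interval $[m,R_0m]$ contains the dimension of a member of $\mathcal V$. All the families of Section 5 have this property.

**Theorem 2** *Assume (DM) and (LB), and let $\mathcal V$ have no large gaps. If $\theta$ is not badly approximable, then for every $L\ge1$ and every $\omega$ there are $V_j\in\mathcal V$ with dimensions $N_j\to\infty$ such that*
$$
q(\theta,\lceil LN_j\rceil,V_j)\to\infty.
$$

**Proof.** There are integers $r_j\to\infty$ with $r_j^{1/d}\langle r_j\theta\rangle\to0$. If $\theta$ is rational, take the multiples of a common denominator. Choose $V_j$ with
$$
2^{d+1}Br_j\le N_j\le2^{d+1}BR_0r_j,
$$
and put $n=\lceil LN_j\rceil$.

Since $n/r_j$ is bounded, the points $u_i$, $i\le n$, with indices in one residue class modulo $r_j$ form a set of diameter $o(h_j)$ on the torus. This set splits into at most $2^dB$ groups of Euclidean diameter $o(h_j)$, on each of which $T$ is given by a single $T_a$. The design therefore consists of at most $N_j/2$ groups, each of diameter $o(h_j)$ in $X$.

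Select one point in each group, and let $W\subset V_j$ consist of the functions vanishing at these points. Its dimension $m$ is at least $N_j/2$. By Lemma 4 a) and b), uniformly in $f\in W$ and $i\le n$,
$$
|f(x_i)|^2\le o(1)\|f\|_\infty^2\le o(N_j)\|f\|_2^2.
$$
Choose the orthonormal basis of $V_j$ so that its first $m$ elements span $W$. Then $\sum_{k\le m}|v_k(x_i)|^2=o(N_j)$ uniformly in $i$, and hence $\sum_{k\le m}(M_n)_{kk}=o(N_j)$. If $M_n$ is nonsingular,
$$
\operatorname{tr}M_n^{-1}\ge\sum_{k\le m}\frac1{(M_n)_{kk}}\ge\frac{m^2}{\sum_{k\le m}(M_n)_{kk}}.
$$
So $N_j^{-1}\operatorname{tr}M_n^{-1}\to\infty$. •

Theorems 1 and 2 combine as follows.

**Corollary 6** *Assume (DM) and (LB), and let $\mathcal V$ have no large gaps. The following statements are equivalent.*

**a)** *The generator $\theta$ is badly approximable.*

**b)** *For some $L>1$, $q(\theta,\lceil LN\rceil,V)$ is bounded over all $V\in\mathcal V$ of sufficiently large dimension $N$.*

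**c)** *The same is true for every $L>1$.*

### 6.2 Generators for a prescribed sample size

Badly approximable vectors form a null set [25]. Almost every generator therefore fails along some sequence of sample sizes. At a prescribed large sample size, however, most generators succeed. This includes most of the vectors of square roots from which the sieve of [22] makes its choice.

**Theorem 3** *Assume (DM) and (LB), and let $0<\varepsilon\le1$ and $0<\delta<1$. There are positive constants $c,C,N_0$ with the following property. For $N\ge N_0$ and $(1+\varepsilon)N\le n\le4N$, there is an open set $\Theta_n\subset(0,1)^d$ of measure greater than $1-\delta$ such that (2) holds whenever $\{\theta\}\in\Theta_n$ and $V\in\mathcal V$ has dimension $N$. For all $m\ge m_0(n)$, this covers a proportion greater than $1-\delta$ of the generators*
$$
\theta=(\sqrt{\nu_1},\dots,\sqrt{\nu_d}),\qquad\nu_l\in\{2,\dots,m\}.
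$$

**Proof.** The lattices which are not irrational lie in a countable union of sets of lower dimension. They form a null set for the invariant probability measure on $\mathcal L$. Choose a compact set $\mathcal K$ of irrational lattices with measure greater than $1-\delta$. Take $\mathcal U$ from Proposition 1 and put
$$
\Theta_n=\{\theta\in(0,1)^d:\Gamma(\theta,n)\in\mathcal U\}.
$$
For $\theta$ uniformly distributed in the cube, the law of $\Gamma(\theta,n)$ converges weakly to the invariant measure as $n\to\infty$. This is the equidistribution of expanding horospheres (see [12]). Since $\mathcal U$ is open, $|\Theta_n|>1-\delta$ for large $n$. The lattice depends only on $\{\theta\}$, so Proposition 1 gives the first assertion.

The sequence $\sqrt\nu$ is equidistributed modulo one [14]. The empirical distribution of the fractional parts of the listed generators thus converges to Lebesgue measure. The second assertion follows because $\Theta_n$ is open. •

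**Remark 4** Some vectors of square roots serve for all large sample sizes. Examples are $\sqrt\nu$ for $d=1$ and nonsquare $\nu$, and $(\sqrt2,\sqrt3,\sqrt6)$ for $d=3$. For $(\sqrt2,\sqrt3)$ the question is, by Corollary 6, equivalent to whether this vector is badly approximable, which to our knowledge is open. The generator $\theta_l=2^{l/(d+1)}$ avoids the difficulty in every dimension. Its oversampling factor can be taken arbitrarily close to one, which corresponds to the critical density of Landau [15].
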